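# The Number of Optimal Solutions in the Generalized Mean Densest Subgraph Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-mean densest subgraph problem asks for the induced subgraph whose degrees have the largest $p$-th power mean. In practice one varies $p$ to uncover different dense subgraphs of the same graph. We ask how many different optimal subgraphs can appear in this way.

We show that for every open interval $I$ of exponents, however short, there are unweighted graphs with at most $n$ nodes in which at least $2^{n^{1/10}}$ sets are each the unique optimum for some $p\in I$. None of these sets contains another. For graphs of large fixed maximum degree $\Delta$, the worst-case number is $n^{\Theta(\Delta)}$. We also show that, unless $\mathrm{NP}\subseteq \mathrm{P/poly}$, no polynomial-time algorithm decides whether a given node enters an optimal subgraph within a given range of exponents. All three results hold even for $p>1$, where each single exponent is handled by submodular minimization.

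## 1 Introduction

Finding dense subgraphs is a basic task in graph mining. A subgraph of maximum average degree can be computed by maximum flow (Goldberg, 1984), and peeling gives a 2-approximation (Charikar, 2000). Veldt, Benson and Kleinberg (2021) replaced the average degree by the $p$-th power mean of the degrees. For $p\ge1$ they gave an exact algorithm based on submodular minimization, together with the peeling algorithm GENPEEL. Fan, Li and Peng (2023) and Chekuri and Torres (2023) designed faster versions of this peeling. For $p<1$ the problem is NP-hard and has a 2-approximation (Chandrasekaran et al., 2024).

These results treat one exponent at a time, whereas the purpose of the parameter is to be varied. For instance, Fan et al. compute the exact optimum at $p=1,1.5,\dots,8$ to evaluate their algorithm GENPEEL++. Veldt et al. report that the sets found for different exponents are often nested or nearly nested. This suggests replacing a grid of exponents by the complete list of optimal solutions. *How long can that list be?* To our knowledge, this question has not been studied.

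Related problems suggest that the list should be short. A family of objectives such as $|E(S)|/|S|^\alpha$ (Kawase and Miyauchi, 2018) needs at most one solution of each size. Monotone parametric minimum cuts are nested (Gallo, Grigoriadis and Tarjan, 1989). The closest result in the other direction is due to Carstensen (1983), who showed that general parametric minimum cuts can have exponentially many breakpoints. Such examples require large weights, because an objective that is linear in the parameter, with polynomially bounded integer coefficients, has only polynomially many slopes. Our graphs have no weights, and for $p\in[1,2]$ every term of the objective is at most $n^2$.

Nevertheless, the list can be very long. We show that cancellation among the numbers $d^p$ lets a degree sequence of polynomial length store a weight to exponential precision. We then build graphs whose optimal subgraphs must respect these weights.

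Our **contributions**, each valid for every nonempty open interval $I\subseteq\mathbb R$, are as follows.

- There are connected graphs with at most $n$ nodes and at least $2^{n^{1/10}}$ pairwise incomparable sets, each of which is the unique optimum for some $p\in I$ (Theorem 4.6).
- For every large fixed maximum degree $\Delta$, the worst-case length of the list is $n^{\Theta(\Delta)}$ (Theorem 4.7).
- Deciding whether a node belongs to an optimum for some exponent in a given subinterval of $I$ is NP-hard under non-uniform reductions (Theorem 4.8).

## 2 Technical Preliminaries

Graphs are simple, undirected and unweighted. For a nonempty set $S\subseteq V$, let $d_v(S)$ be the degree of $v$ in the subgraph induced by $S$. For $p\ne0$ define
$$f_p(S)=\frac1{|S|}\sum_{v\in S}d_v(S)^p,\qquad M_p(S)=f_p(S)^{1/p},$$
with $0^p=+\infty$ when $p<0$. A set is *optimal at $p$* if it maximizes $M_p$. Let $\Lambda(G,I)$ be the smallest size of a family that contains an optimal set for every $p\in I\setminus\{0\}$.

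**Fact 2.1.** *If $G$ has at most $n$ nodes and maximum degree at most $\Delta$, then $\Lambda(G,I)\le\min\{2^n,(n+1)^{\Delta+1}\}$.*

Indeed, $M_p(S)$ depends only on how many nodes of $S$ have each induced degree.

**Conventions.** Our lower bounds become stronger when $I$ shrinks. We therefore assume that $I$ is bounded and that its closure contains no integer. Fix a rational $p_0\in I$, and let $\sigma$ be its sign. Unless stated otherwise, implied constants depend only on $I$ and $p_0$.

Given a positive integer $A$, put $\psi(d)=\sigma(d/A)^p$. The optimal sets are exactly those that maximize the average of $\psi(d_v(S))$. There are constants $c_0,C_0>0$ such that, for all $p\in I$ and $A\le d\le 2A$,
$$\psi(d')\le\psi(d)-\frac{c_0}{A}(d-d')\qquad(0\le d'\le d),\tag{1}$$
$$|\psi(d)-\psi(d')|\le \frac{C_0}{A}|d-d'|\qquad(A\le d'\le 2A).\tag{2}$$
For (1), the slope of the chord is at least $\psi(d)/d$ when $p>1$, by convexity. It is at least $\psi'(d)$ when $p<1$, by concavity. The mean value theorem gives (2).

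**Forms.** A *form* is a finite sum $L(p)=\sum_{d\ge1}c_d\,d^p$ with integer coefficients satisfying $\sum_d c_d=0$. Its *height* is $\max_d|c_d|$, and its *support* is $\{d:c_d\ne0\}$. A form records the difference between two degree sequences of equal length.

**Closed sets.** A set of nodes in a digraph is *closed* if no arc leaves it.

**Known results.** We use the following three tools.

**(E)** (Bollobás, 1988.) There is $\chi>0$ such that, for every even $\ell\ge4$, some 3-regular graph on $\ell$ nodes has at least $\chi|U|$ edges leaving every set $U$ with $|U|\le\ell/2$. Applying this to level sets gives
$$\sum_{\text{edges }hh'}|s_h-s_{h'}|\ge\chi\sum_h|s_h-\bar s|$$
for all real node labels $s_h$ with median $\bar s$.

**(P)** (Borwein, Erdélyi and Kós, 1999.) There is an absolute constant $C\ge1$ with the following property. If a polynomial $P$ has coefficients in $\{-1,0,1\}$ and $P(0)\neq0$, then $\max_{[1-a,1]}|P|\ge e^{-C/a}$ for all $0<a\le1$.

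**(S)** (Schmidt, 1970.) If the real algebraic numbers $\omega_1,\dots,\omega_r$ are linearly independent over $\mathbb Q$, then there is $c>0$ such that $|\sum_i c_i\omega_i|\ge c\,(\max_i|c_i|)^{-r}$ for every nonzero integer vector $(c_i)$. We combine this with a consequence of Besicovitch (1940): for rational non-integer $p_0$, the numbers $d^{p_0}$ with $d$ squarefree are linearly independent over $\mathbb Q$.

Finally, fix $\eta=\min\{1/50,\ c_0\chi/(24C_0)\}$, and define $\xi>0$ by $(1+\xi)^5=1+\eta$.

## 3 Structure of the Optimal Solution

We first build graphs in which an optimal set must consist of whole blocks. Each block carries a prescribed form, and the chosen blocks must obey prescribed precedence constraints.

> **Algorithm 1: Block Graph Construction**
>
> **Input:** An acyclic digraph on $\nu$ nodes, an integer $A\ge1/\eta$, and a form $F_i=\sum_d c_{i,d}d^p$ for each node $i$. The forms have height at most an integer $H$ and support in $J=[A,(1+\eta)A]\cap\mathbb Z$.
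>
> **Output:** A graph $G$ with one block $B_i$ for each node $i$.
>
> 1. Set $W=2\lfloor A/6\rfloor$ and $\beta=2H+4\nu$. A *cell of type $d\in J$* is a $(d-3W)$-regular graph on $W$ nodes.
> 2. Give $B_i$ exactly $\beta+\sigma c_{i,d}$ cells of each type $d$. Then, for each arc leaving $i$, replace two cells of type $A+1$ by two cells of type $A$.
> 3. Place the $\beta|J|$ cells of $B_i$ on the nodes of a graph from (E). Join adjacent cells by complete bipartite graphs.
> 4. For each arc $i\to j$, add a perfect matching between a cell of type $A$ in $B_i$, called the *tail cell*, and a cell of type $A$ in $B_j$. Use each cell for at most one arc.

The cells exist because $W$ is even and $3W\le A\le(1+\eta)A<4W$. The choice of $\beta$ supplies enough cells for Steps 2 and 4. The blocks are connected and have equal size. A node in a cell of type $d$ has exactly $d$ neighbors in its own block. The graph has $O(\nu(H+\nu)A^2)$ nodes, and all its degrees lie in $J$.

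Fix $p\in I$. Let $\lambda$ be the average of $\psi$ over $J$, and put
$$\kappa=\psi(A+1)-\psi(A),\qquad \varphi_i=A^{-p}F_i(p),\qquad \Phi(S)=\sum_{v\in S}\bigl(\psi(d_v(S))-\lambda\bigr).$$
Then $c_0/A\le\kappa\le C_0/A$, and the optimal sets are the maximizers of $\Phi(S)/|S|$. Write $B(X)=\bigcup_{i\in X}B_i$.

**Lemma 3.1.** *If exactly $e$ arcs leave $X$, then $\Phi(B(X))=W\bigl(\sum_{i\in X}\varphi_i-2\kappa e\bigr)$.*

*Proof.* Let $d_h$ be the type of cell $h$. Since the coefficients of $F_i$ sum to zero, Step 2 gives
$$\sum_{h\text{ in }B_i}(\psi(d_h)-\lambda)=\varphi_i-2\kappa\cdot\mathrm{outdeg}(i).\tag{3}$$
Each arc inside $X$ raises $2W$ degrees from $A$ to $A+1$. This cancels the contribution of that arc to the last term. ∎

The next lemma shows that splitting a block is costly.

**Lemma 3.2.** *Let $\partial_i$ be the number of edges inside $B_i$ with exactly one end in $S$. Then*
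$$\Phi(S)\le W\sum_i|\varphi_i|-\frac{c_0}{2A}\sum_i\partial_i .$$

*Proof.* Consider a node $v\in S$ in cell $h$. Let $l_v$ count its neighbors that are in its own block but outside $S$. Let $\epsilon_v=1$ if $v$ has a matching partner in $S$, and $\epsilon_v=0$ otherwise. We claim that
$$\psi(d_v(S))\le\psi(d_h)+\kappa\epsilon_v-c_0l_v/A .$$
If $\epsilon_v=0$, this is (1). If $\epsilon_v=1$ and $l_v=0$, it is an equality. In the remaining case, apply (1) with $d-d'=l_v-1$ and use $\kappa\ge c_0/A$.

Let $s_h$ be the number of nodes of $S$ in cell $h$. Put $e_h=\psi(d_h)-\lambda$, increased by $2\kappa$ if $h$ is a tail cell. Every matching edge inside $S$ has an end in a tail cell, so summing the claim gives
$$\Phi(S)\le\sum_i\Bigl(\sum_{h\text{ in }B_i}s_he_h-\frac{c_0}{A}\partial_i\Bigr).$$

Fix a block $B_i$. We have $\sum_he_h=\varphi_i$ by (3), and $|e_h|\le3C_0\eta$ by (2). Two adjacent cells $h,h'$ contribute
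$$s_h(W-s_{h'})+s_{h'}(W-s_h)\ge W|s_h-s_{h'}|$$
edges to $\partial_i$. Let $\bar s\le W$ be a median of the $s_h$. By (E),
$$\sum_hs_he_h=\bar s\varphi_i+\sum_h(s_h-\bar s)e_h\le W|\varphi_i|+\frac{3C_0\eta}{\chi W}\,\partial_i .$$
Since $W\ge A/4$, the choice of $\eta$ makes the last coefficient at most $c_0/(2A)$. ∎

**Lemma 3.3.** *Suppose $|\varphi_i|\le c_0/(4\nu A^2)$ for all $i$. Then the optimal sets at $p$ are exactly the sets $B(X)$, where $X$ maximizes $\frac1{|X|}\sum_{i\in X}F_i(p)$ over all nonempty closed sets.*

*Proof.* We have $W\sum_i|\varphi_i|<c_0/(4A)$, so $\Phi(V)>-c_0/(4A)$ by Lemma 3.1. Suppose $S$ splits a block, or $S=B(X)$ with $X$ not closed. Then Lemma 3.2 or Lemma 3.1, respectively, gives $\Phi(S)<-c_0/(4A)$. Hence
$$\Phi(S)/|S|\le\Phi(S)/|V|<\Phi(V)/|V|,$$
and $S$ is not optimal. For the remaining sets, use Lemma 3.1 and the fact that the blocks have equal size. ∎

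## 4 Constructions

### 4.1 Storing Numbers in Degree Sequences

To apply Lemma 3.3, we need forms of small height that take prescribed values to high precision.

**Definition 4.1.** A *$(\rho,A,H)$-ruler* consists of a unit $u>0$ and, for each $w\in[-u,u]$, a form $L$ of height at most $H$ with support in $[A,(1+\xi)^3A]$, such that
$$|L(p)-w|\le\sqrt\rho\,\bigl(|w|+\rho^2u\bigr)\qquad\text{whenever }|p-p_0|\le\rho .$$

High-order finite differences give very small sums of square roots (Qian and Wang, 2006), but their coefficients grow exponentially with the order. We use instead the classical pigeonhole argument for the Prouhet–Tarry–Escott problem. Squaring the resulting polynomial gives a positive integrand, and positivity lets us reach every scale in an exponentially long range.

**Lemma 4.2.** *For every sufficiently small $\rho$, with $b=\lceil3\log_2(1/\rho)\rceil$, there is a $(\rho,A,H)$-ruler with $1/\eta\le A=O((b^2\log b)^{1.1})$ and $H=O(b^3\log b)$.*

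*Proof.* Let $N=\lceil C_1b^2\log b\rceil$ for a large constant $C_1$, and let $K=\lfloor\sqrt{N/(2\log_2N)}\rfloor$.

*A positive family of forms.* To each $U\subseteq\{0,\dots,N-1\}$ assign the vector $\bigl(\sum_{i\in U}\binom ij\bigr)_{0\le j<K}$. There are at most $(N^K+1)^K<2^N$ such vectors, so two sets receive the same one. Subtract their generating polynomials and divide by a power of $x$. This gives a polynomial $P$ of degree less than $N$, with coefficients in $\{-1,0,1\}$, such that $P(0)\ne0$ and $(x-1)^K$ divides $P$.

Write $P(x)^2=\sum_{i<2N}Q_ix^i$. Then $|Q_i|\le N$ and $\sum_iQ_i=0$. For $y\ge1$ and $p\in I$,
$$g_p(y):=\int_0^\infty P(e^{-s})^2e^{-ys}s^{-p-1}\,ds=\Gamma(-p)\sum_iQ_i(y+i)^p.\tag{4}$$
For $\operatorname{Re}p<0$ this is Euler's integral. It extends to $I$ by analytic continuation, because the integral is analytic for $\operatorname{Re}p<2K$.

The sign of $\Gamma(-p)$ is constant on $I$. Hence, for integer $y$, the function $G_y(p)=g_p(y)/|\Gamma(-p)|$ is a form that is positive on $I$. The function $\ln g_p(y)$ decreases in $y$. By Hölder's inequality, it is convex in each of $y$ and $p$. Also, (4) gives $g_p(1)\le N^{O(1)}$.

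*Upper estimate.* Taylor's theorem gives $|P(e^{-s})|\le N(Ns)^K/K!$ for $s\ge0$. Therefore
$$g_p(y)\le\frac{N^{2K+2}\,\Gamma(2K-p)}{(K!)^2\,y^{2K-p}}\le(Ny)^{O(1)}\Bigl(\frac{2N}y\Bigr)^{2K}.$$
In particular,
$$g_p(y)\le e^{-\Omega(\sqrt{N\log N})}\qquad(N^{1.1}\le y\le2N^{1.1}).\tag{5}$$

*Lower estimate.* Let $y\ge N$ and $a=y^{-1/2}$. By (P), some $x_0\in[1-a,1]$ has $|P(x_0)|\ge\varepsilon:=e^{-C\sqrt y}$. Put $\tau=\varepsilon/(4N^2)$. Since $|P'|\le N^2$ on $[0,1]$, we have $|P|\ge\varepsilon/2$ on $[x_0-2\tau,x_0-\tau]$.

Under $x=e^{-s}$, this becomes an interval of length at least $\tau$ inside $[\tau,6a]$. Every factor of the integrand in (4) is at least $e^{-O(\sqrt y)}$ there. Hence, uniformly for $p\in I$,
$$g_p(y)\ge e^{-O(\sqrt y)}\qquad(y\ge N).\tag{6}$$

*Slow variation.* For $y\ge N$, convexity in $y$ and (6) give
$$0<\ln\frac{g_{p_0}(y)}{g_{p_0}(y+1)}\le\frac{\ln g_{p_0}(1)-\ln g_{p_0}(N)}{N-1}\le\ln2.\tag{7}$$
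For $N\le y\le2N^{1.1}$, the convex function $p\mapsto\ln g_p(y)$ has absolute value $O(N)$ on $I$. It is therefore $O(N)$-Lipschitz in a fixed neighborhood of $p_0$, and
$$G_y(p)=(1+O(N\rho))\,G_y(p_0)\qquad(|p-p_0|\le\rho).\tag{8}$$

*The ruler.* Start at $y_0=\lceil2N/\xi\rceil$ and set $y_{j+1}=\lfloor(1+\xi)y_j\rfloor$ until the sequence first reaches or exceeds $N^{1.1}$. This takes $O(\log N)$ steps. By (5) and (6), $\ln g_{p_0}$ falls by $\Omega(\sqrt{N\log N})$ in total. So in some step $j$ it falls by $\Omega(\sqrt{N/\log N})$, which exceeds $b$ if $C_1$ is large.

Set $A=y_j$ and $u=G_A(p_0)$. The forms $G_y$ with $A\le y\le y_{j+1}$ have support in $[A,(1+2\xi)A]$. Their values at $p_0$ decrease from $u$ to less than $2^{-b}u$. By (7), consecutive values differ by a factor of at most 2.

Given $w\in[0,u]$, repeatedly subtract the largest of these values that does not exceed the remainder. Stop when the remainder is at most $2^{-b}u\le\rho^3u$. Each subtraction at least halves the remainder, so at most $b$ forms are used, and their sum $L$ has height at most $bN$. All summands are positive, so (8) gives
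$$|L(p)-w|\le O(N\rho)\,w+\rho^3u\le\sqrt\rho\,(w+\rho^2u).$$
For negative $w$, negate the form. ∎

When the degrees are bounded, we obtain the precision from the height instead.

**Lemma 4.3.** *There is a constant integer $D$ such that the following holds for every sufficiently large fixed integer $A$. For some $r\ge\xi A/2$ and all sufficiently small $\rho$, there is a $(\rho,D^2A,H)$-ruler with $H=O_A(\rho^{-6/(r-1)})$.*

The proof uses a way of combining forms that we will need again. Let $q$ be the denominator of $p_0$, and fix perfect $q$-th powers $D<D'\le(1+\xi)D$. Then $(D'/D)^{p_0}=\gamma_1/\gamma_2$ for some positive integers $\gamma_1,\gamma_2$. Define
$$z(p)=\gamma_2(D'/D)^p-\gamma_1,$$
so that $z(p_0)=0$ and $z'>0$. If $L_0,L_1,L_2$ are forms of height at most $H$ with support in $[A_1,A_2]$, then
$$[L_0,L_1,L_2]:=D^{2p}\,(L_0+zL_1+z^2L_2)\tag{9}$$
is a form of height $O(H)$ with support in $[D^2A_1,(1+\xi)^2D^2A_2]$.

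*Proof of Lemma 4.3.* In this proof constants may depend on $A$. Let $d_0,\dots,d_r$ be the squarefree integers in $[A,(1+\xi)A]$. Squarefree integers have density $6/\pi^2$, so $r\ge\max\{\xi A/2,14\}$ for large $A$. The algebraic numbers $\omega_i=d_i^{p_0}-d_0^{p_0}$, for $1\le i\le r$, are linearly independent over $\mathbb Q$.

For each $j\ge0$, the pigeonhole principle gives a nonzero integer vector with $\max_i|c_i|\le2^j$ and $|\sum_ic_i\omega_i|=O(2^{-j(r-1)})$. Together with (S), this yields a form of height $O(2^j)$ whose value $v_j$ at $p_0$ satisfies
$$\Omega(2^{-jr})\le v_j\le O(2^{-j(r-1)}).$$
In particular, $v_{j-1}/v_j=O(2^j)$.

Let $R$ be the least power of two with $R^{r-1}\ge\rho^{-3}$. Given any real $x$, divide with remainder by $v_0,v_1,\dots,v_{\log_2R}$ in turn. This produces a form of height $O(|x|+R^2)$ whose value at $p_0$ is $x+O(\rho^3)$.

Now take $u=1$ and $|w|\le1$, and use $z$ as a coordinate near $p_0$. For $j=0,1,2$ in turn, choose $L_j$ in this way to approximate the coefficient of $z^j$ in the Taylor series of
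$$wD^{-2p}-\sum_{i<j}z^iL_i .$$
The first three derivatives of a form supported on $d_0,\dots,d_r$ are bounded by a constant times its height. Hence every target, and every resulting height, is $O(R^2)$.

The function $wD^{-2p}-L_0-zL_1-z^2L_2$ has Taylor coefficients $O(\rho^3)$ in orders $0,1,2$, and its third derivative is $O(R^2)$. Thus, for $|p-p_0|\le\rho$, the form $[L_0,L_1,L_2]$ differs from $w$ by $O(R^2\rho^3)$. This is at most $\rho^{5/2}$ for small $\rho$, because $R^2=O(\rho^{-6/(r-1)})$ and $r\ge14$. The height and support bounds follow from (9). ∎

### 4.2 Simulating a Weighted Parametric Problem

A ruler lets the exponent play the role of the parameter in a weighted problem.

**Lemma 4.4.** *Let $T$ be sufficiently large, let $\rho=T^{-14}$, and suppose there is a $(\rho,A,H)$-ruler with $1/\eta\le A\le T$ and $H\le T$. Consider an acyclic digraph on $\nu\le T$ nodes. Let its node weights $w_i(t)$ be polynomials of degree at most two with coefficients in $[-T,T]$.*

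*Define $p(t)\in I$ for $0\le t\le T$ by $z(p(t))=\rho t/T^2$. Then there is a graph from Algorithm 1, with $O(\nu(H+\nu)A^2)$ nodes and maximum degree at most $2D^2A$, that has the following property. For every $t\in[0,T]$, every optimal set at $p(t)$ equals $B(X)$ for a nonempty closed set $X$ whose average weight at $t$ is within $2/T$ of the maximum over all nonempty closed sets.*

*Proof.* Put $\delta=\rho/T^2$ and $\theta=u\delta^2/T$. We have $|p(t)-p_0|=O(\delta T)$, which is at most $\rho$.

Let $w_i(t)=\alpha_0+\alpha_1t+\alpha_2t^2$. For $j=0,1,2$, take from the ruler a form $L_j$ for the number $\theta\alpha_j\delta^{-j}$. This number has absolute value at most $u\delta^{2-j}\le u$. At $p=p(t)$ we have $z=\delta t$, and so
$$|z^jL_j-\theta\alpha_jt^j|\le(\delta T)^j\sqrt\rho\,(u\delta^{2-j}+\rho^2u)\le2\sqrt\rho\,T^5\theta\le\frac{\theta}{3T}.$$
Therefore $F_i=[L_0,L_1,L_2]$ satisfies
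$$\Bigl|\frac{F_i(p)}{\theta D^{2p}}-w_i(t)\Bigr|\le\frac1T.\tag{10}$$

The forms $F_i$ have height $O(H)$ and support in $[A',(1+\eta)A']$, where $A'=D^2A$. Run Algorithm 1 on them, with $A'$ in place of $A$.

It remains to check the hypothesis of Lemma 3.3. The form that the ruler assigns to $u$ has value at least $u/2$, so $uA^{-p}=O(HA)$. By (10),
$$|A'^{-p}F_i(p)|\le4T^3\theta A^{-p}=O(HA\rho^2)=O(T^{-26}).$$
This is less than $c_0/(4\nu A'^2)=\Omega(T^{-3})$. The claim now follows from Lemma 3.3 and (10). ∎

### 4.3 Graphs with Many Optimal Solutions

Carstensen's examples concern total weight, while Lemma 4.4 concerns average weight. We therefore need an instance whose maximum weight is exactly zero at many parameter values, since there the two objectives have the same maximizers. Our instance uses two standard devices: doubling the variables, as in roof duality (Hammer, Hansen and Simeone, 1984), and representing products by closed sets (Rhys, 1970; Picard, 1976).

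Fix $k$, and let $U=(3^k-1)/2$. Define a digraph $\mathcal D_k$ with $k^2+k+1$ nodes as follows, where indices run over $0,\dots,k-1$.

| Node | Arcs to | Weight |
|---|---|---|
| $\mathsf o$ | none | $2t(U-t)-\sum_j9^j$ |
| $\mathsf a_j$ | $\mathsf o$ | $9^j+2\cdot3^j(t-U)$ |
| $\mathsf b_j$ | $\mathsf o$ | $9^j-2\cdot3^jt$ |
| $\mathsf c_{ij}$, for $i\ne j$ | $\mathsf a_i,\ \mathsf b_j$ | $2\cdot3^{i+j}$ |

All coefficients are at most $9^k$ in absolute value. For $x\in\{0,1\}^k$, write $\langle x\rangle=\sum_j3^jx_j$. Let $X_x$ be the closed set consisting of $\mathsf o$, the nodes $\mathsf a_j$ with $x_j=1$, the nodes $\mathsf b_j$ with $x_j=0$, and the nodes $\mathsf c_{ij}$ with $x_i=1$ and $x_j=0$. No set $X_x$ contains another.

**Lemma 4.5.** *For every real $t$, the set $X_x$ has total weight $-2(t-\langle x\rangle)^2$. Every nonempty closed set that is not one of the sets $X_x$ has total weight at most $-1/2$.*

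*Proof.* A nonempty closed set $X$ contains $\mathsf o$. Let $x_j=1$ exactly when $\mathsf a_j\in X$, and let $y_j=1$ exactly when $\mathsf b_j\notin X$. Put $Z=\{j:x_j\ne y_j\}$.

Suppose first that $X$ contains $\mathsf c_{ij}$ whenever it contains $\mathsf a_i$ and $\mathsf b_j$, for $i\neq j$. Expanding the weights in the table shows that its weight is $-E$, where
$$E=2(t-\langle x\rangle)(t-\langle y\rangle)+\sum_{j\in Z}9^j .$$
If $x=y$, then $X=X_x$ and we obtain the stated formula. If $x\ne y$, then $2\sum_{i<j}3^i=3^j-1$ gives
$$(\langle x\rangle-\langle y\rangle)^2\le\Bigl(\sum_{j\in Z}3^j\Bigr)^2\le\sum_{j\in Z}\bigl(9^j+3^j(3^j-1)\bigr)\le2\sum_{j\in Z}9^j-1 .$$
The first term of $E$ is at least $-\frac12(\langle x\rangle-\langle y\rangle)^2$, so $E\ge1/2$.

Finally, omitting any permitted node $\mathsf c_{ij}$ lowers the weight by more than 1. ∎

**Theorem 4.6.** *For every nonempty open interval $I$ and all sufficiently large $n$, there is a connected graph $G$ with at most $n$ nodes and at least $2^{n^{1/10}}$ pairwise incomparable node sets, each of which is the unique optimal set at some $p\in I$. In particular, $\Lambda(G,I)\ge2^{n^{1/10}}$.*

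*Proof.* Let $k=\lceil n^{1/10}\rceil$ and $T=10^k$. Apply Lemma 4.4 to $\mathcal D_k$, using the ruler of Lemma 4.2. Here $b=O(k)$ and $\nu=O(k^2)$, so the number of nodes is
$$O(\nu(H+\nu)A^2)\le k^{9.4+o(1)}\le n .$$
The graph is connected, because the blocks are connected and every node of $\mathcal D_k$ has a path to $\mathsf o$.

At $t=\langle x\rangle$, the set $X_x$ has average weight zero. By Lemma 4.5, every other nonempty closed set has average weight at most $-1/(2\nu)<-2/T$. Hence $B(X_x)$ is the unique optimal set at $p(\langle x\rangle)$. There are $2^k$ choices of $x$. ∎

**Theorem 4.7.** *For every nonempty open interval $I$ there are constants $c,\Delta_0>0$ such that, for every fixed $\Delta\ge\Delta_0$ and all sufficiently large $n$,*
$$n^{c\Delta}\le\max_G\Lambda(G,I)\le(n+1)^{\Delta+1}.$$
*The maximum is over graphs with at most $n$ nodes and maximum degree at most $\Delta$.*

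*Proof.* The upper bound is Fact 2.1. For the lower bound, use the ruler of Lemma 4.3 with $A=\lfloor\Delta/(2D^4)\rfloor$. Then $r=\Omega(\Delta)$, and we choose $\Delta_0$ so that $r\ge86$ and $A\ge1/\eta$.

With $T=10^k$ and $k$ large, the ruler has height $H=O_\Delta(T^{84/(r-1)})$, which is at most $T$. Apply Lemma 4.4 to $\mathcal D_k$. The resulting graph has maximum degree at most $2D^4A\le\Delta$. For large $k$, its number of nodes is
$$O_\Delta\bigl(k^4\,10^{84k/(r-1)}\bigr)\le2^{300k/r}.$$
As in Theorem 4.6, it has $2^k$ sets that are each uniquely optimal at some $p\in I$. Taking $k=\lfloor(r/300)\log_2n\rfloor$ gives at least $\frac12n^{r/300}$ such sets. ∎

**Remark.** A peeling order produces a chain of nested sets, so it contains at most one of the sets in Theorem 4.6. Any collection of peeling orders that contains an exact optimum for every $p\in I$ therefore has at least $2^{n^{1/10}}$ members, even for $I=(1,1.05)$. This statement concerns exact optima only. Our graphs are nearly regular, and they give no obstruction to constant-factor approximation.

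### 4.4 Hardness of Searching over the Exponent

Even without listing all optimal sets, one might hope to find the nodes that appear in at least one of them.

**Theorem 4.8.** *Fix a nonempty open interval $I$. Given a graph, a node $v$, and rationals $p_0<p_1$ in $I$, consider deciding whether $v$ lies in an optimal set at some $p\in[p_0,p_1]$. This problem has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* We reduce from MAX-CUT. The instance is a graph on $\{0,\dots,k-1\}$, with $k$ large, and a target $1\le\tau\le k^2$. Multiply all weights of $\mathcal D_k$ by $4k^2$, and add the following nodes:

- a node $\mathsf g$ of weight $1-2\tau$, with an arc to $\mathsf o$;
- for each ordered pair $i\ne j$, a node with arcs to $\mathsf g,\mathsf a_i,\mathsf b_j$, of weight 2 if $ij$ is an edge and of weight 0 otherwise;
- an isolated node of weight 0.

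Apply Lemmas 4.2 and 4.4 with $T=10^k$. Let $v$ be any node of the block $B_{\mathsf g}$. Choose a rational $p_1\in[p(T-1),p(T)]$. This interval has length $\Omega(T^{-16})$, so $O(k)$ bits suffice.

Suppose some $x\in\{0,1\}^k$ cuts at least $\tau$ edges. At $t=\langle x\rangle$, add to $X_x$ the node $\mathsf g$ and all permitted pair nodes. This closed set has weight at least 1, and hence average weight at least $1/\nu>2/T$. Closed sets without $\mathsf g$ have weight at most 0. So every optimal set at $p(\langle x\rangle)$ contains $v$.

Suppose instead that every cut has fewer than $\tau$ edges. Fix any $t\in[0,T]$ and any closed set containing $\mathsf g$. If its restriction to $\mathcal D_k$ is some $X_x$, its weight is at most $2(\tau-1)+1-2\tau=-1$. Otherwise, Lemma 4.5 bounds its weight by $-2k^2+2k(k-1)-1\le-1$. The isolated node is a closed set of average weight 0, so no optimal set contains $v$.

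The digraph depends only on $k$, and only $O(k^2)$ different weights occur over all instances of size $k$. Their forms, the graph from (E), and $p_1$ can therefore be supplied as advice of polynomial length. With this advice, Algorithm 1 runs in polynomial time. ∎

## 5 Conclusion

The exact solutions of the $p$-mean densest subgraph problem need not form a short or nested list as $p$ varies. Every interval of exponents can contain $2^{n^{1/10}}$ incomparable optima, and the worst case for large fixed maximum degree $\Delta$ is $n^{\Theta(\Delta)}$. Searching over the exponent is also hard, even in the range $p>1$.

Two gaps remain. We have not optimized the exponent $1/10$, and we do not know whether $2^{\Omega(n)}$ optima are possible. The reduction in Theorem 4.8 is non-uniform because the polynomial in Lemma 4.2 comes from the pigeonhole principle, and we do not know an efficient construction of it.
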